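# A Fixed Number of Uniform Time Samples Costs Zero-Flow Tests One Dimension over Sobolev Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Zero-Flow Two-Sample Test (ZF2ST) learns a time-dependent vector field, called the witness, and evaluates it at $K$ uniformly sampled interpolation times per held-out pair. We determine how far better witness learning can improve this test. We consider bounded densities on $[0,1]^d$ whose difference has Sobolev smoothness $s>0$, for which the minimax $L^2$ separation rate is $n^{-2s/(4s+d)}$. For fixed $K$, the best rate that ZF2ST can attain is exactly $n^{-2s/(4s+d+1)}$, as if the data had one more dimension. For $s\ge1/2$ and arbitrary $K$, the best rate is
$$\max\big\{(n^2K)^{-s/(4s+d+1)},\ n^{-2s/(4s+d)}\big\},$$
so optimality requires polynomially many time samples per pair. The lower bound concerns the finite-sample power of the wild-bootstrap test. It covers every learning algorithm and every measurable witness, with no moment assumption. The loss can be removed: for every $s>0$, an explicit witness and a nonuniform time distribution, both tuned to $n$ and $s$, attain the minimax rate with $K=1$.

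## 1 Introduction

A standard way to compare two-sample tests is through their separation rate, the smallest distance between two distributions that they detect reliably. For bounded densities in dimension $d$ with an $s$-smooth difference, the optimal $L^2$ rate is $n^{-2s/(4s+d)}$ (Ingster, 1987; Kim et al., 2022; Schrab et al., 2023). Tests that learn a scalar witness on one data split and evaluate it on another (Kübler et al., 2022) can reach minimax rates over smooth classes (Shekhar et al., 2022; Gerber et al., 2023).

A recent line of work compares distributions through flow matching. Building on the zero-flow criterion (Wang et al., 2026a; see also Shlenskii et al., 2026), Wang et al. (2026b) introduce ZF2ST. Its score is the alignment between a learned vector field and the displacement of a held-out pair, averaged over $K$ uniform times. They use $K=2$ or $3$, and prove level control and consistency for a fixed, positively aligned witness. They name sample splitting as a limitation and leave open a finite-sample theory for learned witnesses.

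The closest later work is by English et al. (2026). They construct a different, learning-free test from noisy interpolants and prove that it attains the minimax rate for $s>3d/4$. They also note that no separation rate has been established for the zero-flow test. Trade-offs between a Monte Carlo budget and power have been studied for random-feature kernel tests (Choi and Kim, 2024). An exponent involving $d+1$ appears in an upper bound for distribution learning by flow matching (arXiv:2612.24225). These results do not determine the power of ZF2ST.

We find the separation rate of ZF2ST, optimized over all ways of learning the witness. Our contributions, for bounded densities on the unit cube with a Sobolev-smooth difference, are the following.

- We show that the zero-flow score at each time satisfies a nine-point difference identity. From it we derive a finite-sample power bound for arbitrary learned witnesses (Theorem 3.1).
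- We construct a matching witness. This gives the exact rate for all $K$ when $s\ge1/2$, and for $K\le n^{4s/(2s+d+1)}$ when $s<1/2$ (Theorem 4.1). For fixed $K$, even a witness chosen with knowledge of both distributions achieves only $n^{-s/(2s+1)}$ (Corollary 4.1).
- We show that, for known $s>0$, changing the time distribution restores the minimax rate with one time sample per pair (Theorem 4.2). Sample splitting is therefore not the cause of the slower rate.

## 2 Background

**Zero-flow testing.** We observe $n$ training points from each of $p$ and $q$, and $n$ independent held-out pairs $(X_i,Y_i)\sim p\otimes q$. A *learner* is any measurable, possibly randomized rule that maps the training data to a Borel witness $h:\mathbb R^d\times(0,1/2]\to\mathbb R^d$. This includes the ZF-Reg and ZF-SNR objectives of Wang et al. (2026b), with any architecture and optimizer.

With $z_t=(1-t)x+ty$, define
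$$
a_h(x,y,t)=\tfrac12\big\langle h(z_t,t)+h(z_{1-t},t),\,y-x\big\rangle,
\qquad
S_i=\frac1K\sum_{k=1}^K a_h(X_i,Y_i,t_{ik}).
\tag{1}
$$
The times $t_{ik}$ are drawn i.i.d., independently of the data, from a law $\nu$ on $(0,1/2]$. Let $T=\sum_iS_i$, and let $T^{(b)}=\sum_i\zeta_i^{(b)}S_i$ for $b=1,\dots,B$, with independent fair signs $\zeta_i^{(b)}$. The test rejects when
$$
1+\#\{b:T^{(b)}\ge T\}\le\alpha(B+1).
\tag{2}
$$
We assume $k_\alpha:=\lfloor\alpha(B+1)\rfloor\ge1$. For $\nu=\mathrm{Unif}$, the uniform law on $(0,1/2]$, this is Stage II of Algorithm 1 in Wang et al. (2026b). The scores are symmetric when $p=q$, so the test has level $\alpha$ for every $\nu$.

**Separation rates.** Write $\varphi_f(\xi)=\int e^{i\xi\cdot x}f(x)\,dx$ and $\|f\|_{H^s}^2=(2\pi)^{-d}\int(1+|\xi|^2)^s|\varphi_f|^2\,d\xi$. For $s>0$ and $R>1$, let $\mathcal C_s(R)$ be the set of pairs of densities supported in $[0,1]^d$ such that
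$$\|p\|_\infty\le R,\qquad \|q\|_\infty\le R,\qquad\|p-q\|_{H^s}\le R.$$
Fix $\alpha,\beta>0$ with $\alpha+\beta<1$.

**Definition 2.1 (Best separation radius).** The radius $\rho(n,K,\nu)$ is the infimum of all $\rho$ for which some learner gives test (2) power at least $1-\beta$ against every $(p,q)\in\mathcal C_s(R)$ with $\|p-q\|_2\ge\rho$.

Unless stated otherwise, constants $c,C>0$, including those implicit in $\asymp$, depend only on $d,s,R,\alpha,\beta$.

## 3 From Linear Alignment to a Power Bound

The triple $(z_t,y-x,t)$ determines $(x,y)$, so interpolation hides no information from the score. The obstruction we exploit is that the score is linear in the displacement.

### 3.1 A Nine-Point Identity

Let $D_\sigma F(w)=F(w+\sigma)-2F(w)+F(w-\sigma)$, and let $e_1$ be the first coordinate vector.

**Lemma 3.1 (Nine-point identity).** *For $t\in(0,1/2]$ and $\lambda>0$, define two shifts of the pair $(x,y)$ by*
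$$
\sigma=\lambda\Big(e_1,-\frac{1-t}{t}e_1\Big),\qquad
\sigma'=\lambda\Big(e_1,-\frac{t}{1-t}e_1\Big).
$$
*Then $D_\sigma D_{\sigma'}a_h(\cdot,\cdot,t)=0$ on $\mathbb R^{2d}$ for every witness $h$.*

See Appendix A.1. Annihilating each summand along its own direction is a classical device for ridge functions (see Diaconis and Shahshahani, 1984). When $t\gg\lambda$, both shifts barely move $y$. The score should then be almost orthogonal to fourth differences in $x$, which suggests the following alternatives.

### 3.2 Alternatives That Interior Times Miss

Fix a nonnegative $\psi\in C_c^\infty((0,1)^d)$ such that $\mu=\psi^2$ is a probability density, $\mu\le(1+R)/2$, and $\mu\ge1$ on $I=[1/4,3/4]^d$. A normalized smooth cutoff has these properties. Put $Q=\mu\otimes\mu$.

For an integer $\omega\ge1$, divide $I$ into $m=\omega^d$ equal cubes $I_j$ with centers $x_j$, and set $\lambda=1/(10\omega)$. Fix a nonzero smooth $\chi$ with $0\le\chi\le1$ and compact support in the open ball of radius $1/2$. For $0<\varepsilon\le1/2$ and $\theta\in\{-1,1\}^m$, define
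$$
b_j(x)=\chi\Big(\frac{x-x_j}{\lambda}\Big),\qquad
\delta_j=\frac\varepsilon6D_{\lambda e_1}^2b_j,\qquad
p_\theta=\mu+\sum_{j=1}^m\theta_j\delta_j,\qquad q=\mu.
\tag{3}
$$
The five translates forming $\delta_j$ have disjoint supports inside $I_j$. Hence $\int\delta_j=0$, $|\delta_j|\le\varepsilon$, and
$$
|p_\theta-\mu|\le\varepsilon\mu,\qquad
\|p_\theta-q\|_2\asymp\varepsilon,\qquad
\|p_\theta-q\|_{H^s}\le C\varepsilon\omega^s.
\tag{4}
$$
The last bound follows by scaling for integer $s$ and by interpolation otherwise.

**Lemma 3.2 (Robust cancellation).** *Fix $h$ and $t\in(0,1/2]$. Let $F$ be a bounded Borel function on $\mathbb R^{2d}$ that equals $a_h(\cdot,\cdot,t)$ outside a Borel set $E$. Then $\iint F(x,y)\delta_j(x)\mu(y)\,dx\,dy=u_j+v_j$, where $u,v\in\mathbb R^m$ satisfy*
$$
\|u\|_2\le \frac{C\varepsilon}{\sqrt m}\min\Big\{1,\frac1{\omega t}\Big\}\|F\|_{L^2(Q)},
\qquad
\|v\|_1\le C\varepsilon\, Q(E)^{1/2}\|F\|_{L^2(Q)}.
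$$

See Appendix A.2. The bound depends on the probability of $E$, but not on the size of the score there. This lets us truncate scores with arbitrarily heavy tails.

### 3.3 A Power Bound for Every Witness

Lemma 3.2 indicates that only times of order $1/\omega$ or less are useful. We measure their effective probability by
$$
\kappa_\nu(\omega)=\int\min\{1,(\omega t)^{-2}\}\,\nu(dt),
\qquad\text{so that}\qquad
\kappa_{\mathrm{Unif}}(\omega)\le\frac4\omega.
$$

**Theorem 3.1 (Power bound).** *For the alternatives (3), every time law $\nu$, all $n,K\ge1$ and every learner,*
$$
\frac1{2^m}\sum_\theta\Pr\nolimits_{p_\theta,q}(\text{reject})
\le\alpha+C(K\varepsilon^2)^{1/6}
+C\Big(n\varepsilon^2\cdot K\kappa_\nu(\omega)\cdot\frac{1+n\varepsilon^2}{\omega^d}\Big)^{1/2}.
\tag{5}
$$
*If the witness may depend on $\theta$, the bound holds for each $\theta$ with $(1+n\varepsilon^2)/\omega^d$ replaced by $1$.*

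See Appendices A.3 and A.4. The three factors in the last term represent the signal in the held-out sample, the expected number of useful times per pair, and the fraction of the sign pattern that training reveals.

*Remark 1 (Relation to the signal-to-noise ratio).* The Gaussian power approximation of Wang et al. (2026b, Proposition 4.3) concerns a fixed witness with finite score variance. A learned witness changes with $n$, and its scores need not satisfy a central limit theorem. Bounding its signal-to-noise ratio would therefore not prove (5), so we bound the rejection probability directly.

## 4 From the Power Bound to Sharp Rates

### 4.1 A Multiscale Witness

To match the lower bound, we use each frequency $\xi$ only at times up to order $1/|\xi|$. From the training data, form
$$\widehat\varphi(\xi)=\frac1n\sum_{j=1}^n\big(e^{i\xi\cdot Y_j^{\rm tr}}-e^{i\xi\cdot X_j^{\rm tr}}\big).$$
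Let $\vartheta(u)=\min\{1,(2-u)_+\}$, and let $A=A(d,R)\ge1$ be a constant fixed in Appendix A.5. For real $\omega\ge1$ and a time law with positive density $\nu(t)$, define the real-valued potential and the witness
$$
\Phi_t(z)=\frac1{(2\pi)^d}\int_{|\xi|\le\omega}\vartheta\Big(\frac{t|\xi|}A\Big)\,\overline{\widehat\varphi(\xi)}\,e^{i\xi\cdot z}\,d\xi,
\qquad
h(z,t)=\frac{2\nabla\Phi_t(z)}{\nu(t)}.
\tag{6}
$$
Here $\Phi_0$ is a spectral cutoff estimator of $q-p$. We analyze (6) under the uniform law and under
$$
\nu_\omega(t)\propto(1+\omega t)^{-3/2},\qquad 0<t\le1/2.
\tag{7}
$$

**Proposition 4.1 (Finite-sample power).** *Let $s>0$ and $(p,q)\in\mathcal C_s(R)$, with $\|p-q\|_2\ge4R\omega^{-s}$. With witness (6), test (2) satisfies*
$$
\Pr(\text{accept})\le\frac{C\sqrt{V\omega^d}}{n\|p-q\|_2^2},
\qquad
V=\begin{cases}1+\omega/K,&\nu=\mathrm{Unif},\\ 1,&\nu=\nu_\omega.\end{cases}
$$

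See Appendix A.5. After integration over time, the score equals $\Phi_0(Y)-\Phi_0(X)$ plus a remainder. The mean of the remainder is small because interpolation has already damped each frequency by the time it is switched off.

### 4.2 The Rate of ZF2ST

**Theorem 4.1 (Sharp rate under uniform times).** *Let $n,K\ge1$. Suppose that $s\ge1/2$, or that $0<s<1/2$ and $K\le n^{4s/(2s+d+1)}$. Then*
$$
\rho(n,K,\mathrm{Unif})\asymp
\max\Big\{(n^2K)^{-\frac{s}{4s+d+1}},\ n^{-\frac{2s}{4s+d}}\Big\}.
$$
*The upper bound holds for all $s>0$ and $K\ge1$.*

See Appendix A.6. For fixed $K$ and any $s>0$, the rate is $n^{-2s/(4s+d+1)}$. In every dimension, detecting a separation $\rho$ then takes a factor of order $\rho^{-1/(2s)}$ more data than an optimal test needs. For $s\ge1/2$, the minimax rate is attainable exactly when $K$ is at least of order $n^{2/(4s+d)}$.

A loss remains even when there is nothing to learn.

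**Corollary 4.1 (Oracle witnesses).** *Fix $K$ and $s>0$, take $\nu=\mathrm{Unif}$, and allow the witness in Definition 2.1 to depend on $(p,q)$. The best separation radius is then of order $n^{-s/(2s+1)}$, with constants that may depend on $K$. In contrast, test (2) with the oracle scalar score $(q-p)(Y)-(q-p)(X)$ detects separations $Cn^{-1/2}$.*

See Appendix A.7.

### 4.3 Removing the Loss

**Theorem 4.2 (One time sample suffices).** *For every $s>0$ and $n\ge1$, with $\omega_*=n^{2/(4s+d)}$,*
$$
\rho(n,1,\nu_{\omega_*})\asymp n^{-2s/(4s+d)}.
$$
*No level-$\alpha$ test has a smaller separation rate over $\mathcal C_s(R)$.*

See Appendix A.6. The modified test keeps the data split, the fixed pairing and the calibration, and evaluates the witness twice per pair. Importance sampling of time is a familiar way to reduce variance in diffusion training (Nichol and Dhariwal, 2021). Here it changes the exponent of the separation rate.

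## 5 Conclusion

Over the classes $\mathcal C_s(R)$, a fixed number of uniform time samples costs ZF2ST one dimension, whichever learner is used. Concentrating the time distribution near the endpoints removes this cost.

Our upper bounds use a spectral witness with known smoothness, and do not show that neural training attains these rates. Our constants depend on the dimension. For $s<1/2$, we have not determined the rate in the range $n^{4s/(2s+d+1)}<K<n^{2/(4s+d)}$.

## Appendix A: Proofs

### A.1 Proof of Lemma 3.1

Shifting $(x,y)$ along $\sigma$ leaves $z_t$ fixed. Thus $\langle h(z_t,t),y-x\rangle$ is affine along $\sigma$, and $D_\sigma$ annihilates it. Likewise, $\sigma'$ leaves $z_{1-t}$ fixed, so $D_{\sigma'}$ annihilates $\langle h(z_{1-t},t),y-x\rangle$. The two operators commute. ∎

### A.2 Proof of Lemma 3.2

Write $w=(x,y)$. With $c_0=-2$ and $c_{\pm1}=1$,
$$
D_\sigma D_{\sigma'}F(w)=\sum_{i,k\in\{-1,0,1\}}c_ic_kF(w+w_{ik}),
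\qquad w_{ik}=i\sigma+k\sigma'=\big((i+k)\lambda e_1,\ y_{ik}\big).
$$
Since $t\le1/2$, we have $|y_{ik}|\le r:=\lambda/t\le1/(\omega t)$.

Let $\ell$ be the Lipschitz constant of $\psi$, and put $\mu_r=(\psi-\ell r)_+^2$. For $|y'|\le r$, the number $\sqrt{\mu_r(y+y')}$ lies between $\psi(y)-2\ell r$ and $\psi(y)$. Consequently,
$$
0\le\mu(y)-\mu_r(y+y')\le C\min\{1,r\}\psi(y),
\qquad
\mu_r(y)\le\mu(y+y').
\tag{8}
$$
Define
$$
g_j=\frac\varepsilon6D_\sigma D_{\sigma'}(b_j\otimes\mu_r),\qquad
u_j=\int F\,(\delta_j\otimes\mu-g_j)\,dw,\qquad v_j=\int Fg_j\,dw.
$$

*Bound on $u$.* Replacing each $\mu_r(y+y_{ik})$ in $g_j$ by $\mu(y)$ gives exactly $\delta_j\otimes\mu$. By (8),
$$|\delta_j(x)\mu(y)-g_j(x,y)|\le C\varepsilon\min\{1,r\}\mathbf 1_{I_j}(x)\psi(y).$$
The set $I_j\times[0,1]^d$ has volume at most $1/m$, and $\mu\ge1$ on $I_j$. Cauchy–Schwarz therefore gives
$$u_j^2\le \frac{C\varepsilon^2\min\{1,r\}^2}{m}\int_{I_j\times\mathbb R^d}F^2\,dQ.$$
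Summing over $j$ proves the first bound.

*Bound on $v$.* The difference operators are self-adjoint, so
$$v_j=\frac\varepsilon6\int(D_\sigma D_{\sigma'}F)\,(b_j\otimes\mu_r)\,dw.$$
By Lemma 3.1, $D_\sigma D_{\sigma'}F(w)=0$ unless one of the nine points $w+w_{ik}$ lies in $E$. Hence
$$
|D_\sigma D_{\sigma'}F(w)|\le4\sum_{i,k}|F(w+w_{ik})|\sum_{i',k'}\mathbf 1_E(w+w_{i'k'}).
$$
If $b_j(x)>0$, then $x+(i+k)\lambda e_1\in I_j$. Together with (8), this gives, for each of the nine shifts,
$$\sum_jb_j(x)\mu_r(y)\le(\mu\otimes\mu)(w+w_{ik}).$$
Apply Cauchy–Schwarz with the weight $\sum_jb_j\otimes\mu_r$ to each of the 81 products, and translate each factor. This yields $\|v\|_1\le C\varepsilon\|F\|_{L^2(Q)}Q(E)^{1/2}$. ∎

### A.3 Two Probabilistic Lemmas

The first lemma is a quantitative form of the classical truncation argument for characteristic functions.

**Lemma A.1.** *Let $U,U_1,\dots,U_K$ be i.i.d. real random variables, and suppose that $\gamma:=\mathbb E\min\{(\sum_kU_k)^2,1\}\le1/16$. Then, with an absolute constant $C$,*
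$$
K\,\mathbb E\min\{U^2,1\}\le C\gamma,\qquad K\,\big|\mathbb E[U\mathbf 1_{|U|\le1}]\big|\le C\sqrt\gamma.
$$

*Proof.* Let $\varphi$ be the characteristic function of $U$. For $u\in[0,1]$,
$$|1-\varphi(u)^K|\le2\sqrt\gamma\le\tfrac12,\qquad 1-|\varphi(u)^K|\le1-\operatorname{Re}\big(\varphi(u)^K\big)\le2\gamma.$$
So the principal logarithm $g=\operatorname{Log}(\varphi^K)$ is continuous on $[0,1]$, with $|g|\le4\sqrt\gamma$ and $0\le-\operatorname{Re}g\le4\gamma$.

The continuous function $\varphi e^{-g/K}$ takes values in the $K$-th roots of unity and equals $1$ at $0$. Thus $\varphi=e^{g/K}$, and
$$
1-\operatorname{Re}\varphi\le\frac{|\operatorname{Re}g|}K+\frac{|g|^2}{2K^2}\le\frac{12\gamma}K,
\qquad
|\operatorname{Im}\varphi|\le\frac{4\sqrt\gamma}K.
$$
The first claim follows from $\int_0^1(1-\cos ux)\,du\ge\frac17\min\{x^2,1\}$. The second follows from the first, from $\mathbb E\sin U=\operatorname{Im}\varphi(1)$, and from $|x\mathbf 1_{|x|\le1}-\sin x|\le\min\{x^2,1\}$. ∎

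We next use a special case of the concentration inequality of Esseen (1968). For real numbers $w_i$ and independent fair signs $\eta_i'$, with an absolute constant $C$,
$$
\sup_x\Pr\Big(x\le\sum_iw_i\eta_i'\le x+1\Big)\le C\Big(\sum_i\min\{w_i^2,1\}\Big)^{-1/2}.
\tag{9}
$$

**Lemma A.2.** *Let $S_i=W_i\eta_i$, where the pairs $(W_i,\eta_i)$ are i.i.d., $W_i\ge0$, $\eta_i\in\{-1,1\}$ and $|\mathbb E[\eta_i\mid W_i]|\le\varepsilon$. Then test (2) satisfies*
$$\Pr(\text{reject})\le\alpha+\varepsilon n\Pr(S_1\ne0).\tag{10}$$
*If $L'=n\,\mathbb E\min\{S_1^2,1\}>0$ and $M=n\big|\mathbb E[S_1\mathbf 1_{|S_1|\le1}]\big|$, then also*
$$\Pr(\text{reject})\le\alpha+3\varepsilon L'+\frac{C(1+M)}{\sqrt{L'}}.\tag{11}$$

*Proof.* Independently for each $i$, couple $\eta_i$ with a sign $\eta_i'$ that is fair given $W_i$, so that $\Pr(\eta_i\ne\eta_i'\mid W_i)\le\varepsilon/2$. Put $T'=\sum_iW_i\eta_i'$.

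The test rejects exactly when $T>\widehat c$, where $\widehat c$ is the $k_\alpha$-th largest replicate. Given $W=(W_i)$, the replicates are independent of $(\eta,\eta')$ and are i.i.d. with the law of $T'$. By exchangeability, $\Pr(T'>\widehat c)\le\alpha$. Since $\Pr(T\ne T')\le\varepsilon n\Pr(S_1\neq0)$, we obtain (10).

The probability that $\eta_i\ne\eta_i'$ for some $i$ with $W_i>1$ is at most $\varepsilon L'/2$. The sum $\sum_iW_i(\eta_i-\eta_i')\mathbf 1_{W_i\le1}$ has mean $\pm M$ and variance at most $2\varepsilon L'$. Chebyshev's inequality gives $\Pr(|T-T'|>1+M)\le3\varepsilon L'$. Therefore
$$\Pr(T>\widehat c)\le\alpha+3\varepsilon L'+\Pr(\widehat c-1-M<T'\le\widehat c).$$

The variable $\sum_i\min\{W_i^2,1\}$ has mean $L'$ and variance at most $L'$. It falls below $L'/2$ with probability at most $\min\{1,4/L'\}\le2/\sqrt{L'}$. On the complementary event, condition on $(W,\widehat c)$, cover the interval by at most $2+M$ unit intervals, and apply (9). ∎

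### A.4 Proof of Theorem 3.1

The claim is trivial if $K\varepsilon^2>1$. Otherwise put $L=(K\varepsilon^2)^{-1/3}$, so that
$$
\max\big\{\varepsilon L,\ L^{-1/2},\ \varepsilon\sqrt{KL}\big\}\le(K\varepsilon^2)^{1/6}.
\tag{12}
$$
Write $\kappa=\kappa_\nu(\omega)$. Let $P_0=Q\otimes\nu^{\otimes K}$ and $P_\theta=p_\theta\otimes\mu\otimes\nu^{\otimes K}$, with expectations $\mathbb E_0$ and $\mathbb E_\theta$. By (4), $dP_\theta/dP_0=1+f_\theta(x)$ with $|f_\theta|\le\varepsilon$.

**Step 1: Normalization.** Fix a witness $h$. The test is invariant under positive rescaling of the scores, so we work with $S=\sum_ka_h(w,t_k)$, where $w=(x,y)$.

Swapping $x$ and $y$ shows that $S$ is symmetric under $P_0$. For every Borel $H\subset(0,\infty)$, both $P_\theta(S\in H)$ and $P_\theta(-S\in H)$ therefore lie between $(1-\varepsilon)P_0(S\in H)$ and $(1+\varepsilon)P_0(S\in H)$. So Lemma A.2 applies under $P_\theta$, with a fair sign assigned to zero scores.

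If $nP_0(S\ne0)\le L$, then (10) bounds the power by $\alpha+2\varepsilon L$ for every $\theta$. Otherwise, by continuity, we can rescale $h$ so that
$$\mathbb E_0\min\{S^2,1\}=L/n.$$
We take the smallest such scale factor. It does not depend on $\theta$. Under each $P_\theta$, the quantity $L'$ of Lemma A.2 then lies in $[L/2,3L/2]$.

**Step 2: Truncation.** For $w\in\mathbb R^{2d}$, let $\gamma(w)$ be the expectation of $\min\{S^2,1\}$ over the times. Thus $\int\gamma\,dQ=L/n$. Define
$$
E_t=\{w:\gamma(w)>1/16\ \text{ or }\ |a_h(w,t)|>1\},
$$
$$
F(w,t)=a_h(w,t)\mathbf 1_{w\notin E_t},\qquad
\widetilde S=\sum_kF(w,t_k).
$$
Markov's inequality gives $Q(\gamma>1/16)\le16L/n$. For every other $w$, apply Lemma A.1 to $U_k=a_h(w,t_k)$. It bounds each of
$$K\!\int F(w,t)^2\,\nu(dt),\qquad \Big(K\!\int F(w,t)\,\nu(dt)\Big)^2,\qquad K\,\nu\{t:|a_h(w,t)|>1\}$$
by $C\gamma(w)$. Integrating over $w$ gives
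$$
K\,\mathbb E_0F(w,t_1)^2\le\frac{CL}n,\qquad
\mathbb E_0\widetilde S^2\le\frac{CL}n,\qquad
P_0\big(w\in E_{t_k}\text{ for some }k\big)\le\frac{CL}n.
\tag{13}
$$
The last inequality bounds both $P_0(S\neq\widetilde S)$ and $\int Q(E_t)\,\nu(dt)$.

**Step 3: The truncated mean.** Put $S^\circ=S\mathbf 1_{|S|\le1}$. By symmetry under $P_0$, we have $\mathbb E_\theta S^\circ=\mathbb E_0[S^\circ f_\theta]$. By the normalization and (13), both $\mathbb E_0(S^\circ-\widetilde S)^2$ and $P_0(S^\circ\ne\widetilde S)$ are at most $CL/n$. Cauchy–Schwarz gives
$$\big|\mathbb E_0[(S^\circ-\widetilde S)f_\theta]\big|\le C\varepsilon L/n.$$

Apply Lemma 3.2 to $F(\cdot,t)$ and $E_t$, and integrate the resulting vectors against $K\nu(dt)$. This gives $\mathbb E_0[\widetilde Sf_\theta]=\langle\theta,u\rangle+\langle\theta,v\rangle$, where $u$ and $v$ depend on $h$ but not on $\theta$. By Cauchy–Schwarz in $t$ and (13),
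$$
\|u\|_2\le C\varepsilon\Big(\frac{K\kappa L}{mn}\Big)^{1/2},\qquad
\|v\|_1\le\frac{C\varepsilon\sqrt K\,L}n.
$$
Hence the quantity $M$ of Lemma A.2 is at most $n|\langle\theta,u\rangle|+C\varepsilon\sqrt KL$.

Let $\bar u(h)=u/\|u\|_2$, and set $\bar u(h)=0$ if $u=0$ or if $nP_0(S\ne0)\le L$. Combining (10)–(12), for every $h$ and $\theta$,
$$
\Pr\nolimits_{p_\theta,q}(\text{reject}\mid h)\le\alpha+C(K\varepsilon^2)^{1/6}
+C\Big(\frac{n\varepsilon^2K\kappa}m\Big)^{1/2}|\langle\theta,\bar u(h)\rangle|.
\tag{14}
$$
Since $|\langle\theta,\bar u(h)\rangle|\le\sqrt m$, this proves the claim for witnesses that depend on $\theta$.

**Step 4: Learning.** We follow the selection-bias argument of Russo and Zou (2016). Draw $\theta$ uniformly. Let $\Pi$ be the joint law of $\theta$, the training data from $(p_\theta,\mu)$, and the learner's randomness. Let $\Pi_0$ be the same law with training data from $(\mu,\mu)$. Then
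$$\mathrm{KL}(\Pi\,\|\,\Pi_0)\le n\max_\theta\int f_\theta^2\,\mu\le n\varepsilon^2.$$

Under $\Pi_0$, the witness is independent of $\theta$. So $Z=\langle\theta,\bar u(h)\rangle$ satisfies $\mathbb E_{\Pi_0}e^{xZ}\le e^{x^2/2}$ for all real $x$. Averaging over $x\sim\mathcal N(0,1/2)$ gives $\mathbb E_{\Pi_0}e^{Z^2/4}\le\sqrt2$.

The Donsker–Varadhan inequality $\mathbb E_\Pi G\le\mathrm{KL}(\Pi\|\Pi_0)+\log\mathbb E_{\Pi_0}e^G$, with $G=Z^2/4$, now yields
$$\mathbb E_\Pi Z^2\le4n\varepsilon^2+2\log2.$$
Averaging (14) under $\Pi$ proves (5). ∎

### A.5 Proof of Proposition 4.1

Put $\delta=q-p$. Here $\mathbb E$ denotes expectation over a held-out pair and its times, given the training data. Expectation over the training data is $\mathbb E_{\rm tr}$. Let $S$ be the score in (1), and let $\tau=\mathbb ES$.

**Step 1: Integration over time.** Define $\dot\Phi_t$ by replacing $\vartheta(t|\xi|/A)$ in (6) with its time derivative, $-(|\xi|/A)\mathbf 1\{A<t|\xi|<2A\}$. Integrate by parts in $t$ at each frequency. The boundary terms at $t=1/2$ cancel, so
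$$
\bar a(x,y):=\int a_h(x,y,t)\,\nu(dt)
=\Phi_0(y)-\Phi_0(x)+\int_0^{1/2}\big[\dot\Phi_t(z_{1-t})-\dot\Phi_t(z_t)\big]\,dt.
\tag{15}
$$

**Step 2: The mean.** With $Z_t=(1-t)X+tY$, independence gives
$$
\mathbb E\big[e^{i\xi\cdot Z_{1-t}}-e^{i\xi\cdot Z_t}\big]
=\varphi_p(t\xi)\varphi_\delta((1-t)\xi)-\varphi_\delta(t\xi)\varphi_p((1-t)\xi).
$$
For square-integrable $f,g$ supported in the unit cube, write $\mathbf e=\xi/|\xi|$ and define
$$
J_{f,g}(\xi)=\frac1A\int_A^{2A}\mathbf 1_{|\xi|\ge2r}\,\varphi_f(r\mathbf e)\,\varphi_g(\xi-r\mathbf e)\,dr.
$$
Taking expectations in (15) and substituting $r=t|\xi|$ gives
$$
\tau=\frac1{(2\pi)^d}\int_{|\xi|\le\omega}\overline{\widehat\varphi}\;\Gamma\,d\xi,
\qquad \Gamma=\varphi_\delta-J_{p,\delta}+J_{\delta,p}.
$$

The function $r\mapsto\varphi_f(r\mathbf e)$ is the Fourier transform of the marginal of $f$ in direction $\mathbf e$. Hyperplane sections of the cube have bounded area, so Plancherel and Cauchy–Schwarz give $\int_{\mathbb R}|\varphi_f(r\mathbf e)|^2dr\le C_d\|f\|_2^2$. Polar coordinates give
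$$\int_{|\xi|\ge2r}|\varphi_g(\xi-r\mathbf e)|^2\,d\xi\le2^{d-1}\|\varphi_g\|_2^2.$$
By Cauchy–Schwarz in $r$, it follows that $\|J_{f,g}\|_2\le C_dA^{-1/2}\|f\|_2\|g\|_2$. Since $\|p\|_2^2\le R$, we can fix $A=A(d,R)\ge1$ so that $\|\Gamma-\varphi_\delta\|_2\le\frac14\|\varphi_\delta\|_2$.

Let $G(x)=(2\pi)^{-d}\int_{|\xi|\le\omega}\Gamma(\xi)e^{-i\xi\cdot x}d\xi$, which is real. Then
$$
\tau=\frac1n\sum_j\big(G(Y_j^{\rm tr})-G(X_j^{\rm tr})\big),
\qquad
\|G-\delta\|_2\le\tfrac14\|\delta\|_2+R\omega^{-s}\le\tfrac12\|\delta\|_2.
$$
Thus $\mathbb E_{\rm tr}\tau=\int G\delta\ge\frac12\|\delta\|_2^2$, and the variance of $\tau$ is at most $2R\|G\|_2^2/n$. By Chebyshev's inequality,
$$
\Pr\nolimits_{\rm tr}\big(\tau<\tfrac14\|\delta\|_2^2\big)\le\frac C{n\|\delta\|_2^2}.
\tag{16}
$$

**Step 3: The second moment.** Define
$$
N_0=\int_{|\xi|\le\omega}|\widehat\varphi|^2\,d\xi,\qquad
N_1=\int_{|\xi|\le\omega}|\widehat\varphi|^2\Big(\frac\omega{|\xi|}\Big)^{1/2}d\xi\ \ge N_0.
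$$
We have $\mathbb E_{\rm tr}|\widehat\varphi|^2\le|\varphi_\delta|^2+2/n$. Using Plancherel, and $|\varphi_\delta|\le\|\delta\|_1\le\|\delta\|_2$ on $|\xi|\le1$, we obtain
$$
\mathbb E_{\rm tr}N_0\le C\Big(\|\delta\|_2^2+\frac{\omega^d}n\Big),\qquad
\mathbb E_{\rm tr}N_1\le C\Big(\omega^{1/2}\|\delta\|_2^2+\frac{\omega^d}n\Big).
\tag{17}
$$

Every $Z_t$ has density at most $2^dR$, and $|Y-X|\le\sqrt d$. With $t_\xi=\min\{1/2,2A/|\xi|\}$, this gives
$$
\mathbb Ea_h^2\le C\int_0^{1/2}\frac{\|\nabla\Phi_t\|_2^2}{\nu(t)}\,dt
\le C\int_{|\xi|\le\omega}|\widehat\varphi|^2\,|\xi|^2\int_0^{t_\xi}\frac{dt}{\nu(t)}\,d\xi.
$$
For the uniform law, $1/\nu=1/2$. For (7), whenever $t\le t_\xi$ and $|\xi|\le\omega$,
$$\frac1{\nu_\omega(t)}\le\frac{2(1+\omega t)^{3/2}}\omega\le\frac C\omega\Big(\frac\omega{|\xi|}\Big)^{3/2}.$$
Therefore
$$
\mathbb Ea_h^2\le C\omega N_0\quad(\nu=\mathrm{Unif}),
\qquad
\mathbb Ea_h^2\le CN_1\quad(\nu=\nu_\omega).
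\tag{18}
$$

Next, $\dot\Phi_t=0$ for $t\le A/\omega$. By Cauchy–Schwarz and Plancherel,
$$
\Big(\int_0^{1/2}\|\dot\Phi_t\|_2\,dt\Big)^2
\le\int_{A/\omega}^\infty t^{-3/2}dt\int_0^\infty t^{3/2}\|\dot\Phi_t\|_2^2\,dt\le CN_1.
$$
Minkowski's inequality in (15), with the density bound on $Z_t$, gives $\mathbb E\bar a^2\le CN_1$.

Since the times are i.i.d., $\mathbb ES^2\le\min\{\mathbb Ea_h^2,\ \mathbb E\bar a^2+K^{-1}\mathbb Ea_h^2\}$. Combining this with (17) and (18), for both time laws,
$$
\mathbb E_{\rm tr}\mathbb ES^2\le C\Big((\omega^{1/2}+V)\|\delta\|_2^2+\frac{V\omega^d}n\Big).
\tag{19}
$$

**Step 4: Calibration.** Given the training data, $T-T^{(1)}=\sum_i(1-\zeta_i^{(1)})S_i$ has mean $n\tau$ and variance at most $2n\mathbb ES^2$. Acceptance requires at least $k_\alpha\ge\alpha B/2$ replicates with $T^{(b)}\ge T$. We apply Markov's inequality to their number, as in English et al. (2026), and then Chebyshev's inequality. For $\tau>0$,
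$$
\Pr(\text{accept}\mid h)\le\frac2\alpha\Pr(T^{(1)}\ge T\mid h)\le\frac{4\,\mathbb ES^2}{\alpha n\tau^2}.
\tag{20}
$$

Put $x=\sqrt{V\omega^d}/(n\|\delta\|_2^2)$. Since $1\le V\le2\omega^d$, we have $\omega^{1/2}+V\le3\sqrt{V\omega^d}$. Then (16), (19) and (20) give $\Pr(\text{accept})\le C(x+x^2)$. A probability is at most one, so it is also at most $C'x$. ∎

### A.6 Proofs of Theorems 4.1 and 4.2

Put $\omega_*=n^{2/(4s+d)}$ and $\omega_K=(n^2K)^{1/(4s+d+1)}$. The rate in Theorem 4.1 is $\min\{\omega_*,\omega_K\}^{-s}$.

**Upper bounds.** For uniform times, take $\omega=\min\{\omega_*,\omega_K\}$. For Theorem 4.2, take $\omega=\omega_*$. In both cases $V\omega^{4s+d}\le2n^2$. If $\|p-q\|_2\ge C_1\omega^{-s}$ with $C_1\ge4R$, Proposition 4.1 bounds the acceptance probability by $C/C_1^2$. This is at most $\beta$ for large $C_1$.

For the lower bounds, we use (3) with $\varepsilon=c_1\omega^{-s}$. By (4), these pairs belong to $\mathcal C_s(R)$ for small $c_1$, and their separation is of order $\omega^{-s}$. It suffices to show that the power, averaged over $\theta$, is below $1-\beta$.

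**Lower bound for all tests.** This is Ingster's argument. Take $\omega=\lceil\omega_*\rceil$, and put $\iota_j=\int\delta_j^2/\mu\le\varepsilon^2/m$. The $\chi^2$ divergence of the uniform mixture of the $p_\theta^{\otimes2n}$ from $\mu^{\otimes2n}$ equals
$$
\mathbb E_{\theta,\theta'}\Big(1+\sum_j\theta_j\theta_j'\iota_j\Big)^{2n}-1
\le\prod_j\cosh(2n\iota_j)-1\le e^{2n^2\varepsilon^4/m}-1\le e^{2c_1^4}-1.
$$
Every level-$\alpha$ test therefore has average power at most $\alpha+Cc_1^2$, which is below $1-\beta$ for small $c_1$. This completes Theorem 4.2. It also proves Theorem 4.1 when $K\ge\omega_*$, since then $\omega_K\ge\omega_*$.

**Lower bound for uniform times with $K<\omega_*$.** In this case $K\le\omega_K\le\omega_*$. We also have $K\le\omega_K^{2s}$. For $s\ge1/2$ this is immediate, and for $s<1/2$ it is equivalent to the assumption $K\le n^{4s/(2s+d+1)}$.

Take $\omega=\lceil\omega_K\rceil$. Then
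$$
K\varepsilon^2\le c_1^2,\qquad
\frac{Kn^2\varepsilon^4}{\omega^{d+1}}\le c_1^4,\qquad
\frac{Kn\varepsilon^2}{\omega^{d+1}}
=\Big(\frac{Kn^2\varepsilon^4}{\omega^{d+1}}\cdot\frac K{\omega^{d+1}}\Big)^{1/2}\le c_1^2.
$$
Since $\kappa_{\mathrm{Unif}}(\omega)\le4/\omega$, Theorem 3.1 bounds the average power of every learner by $\alpha+Cc_1^{1/3}$. This is below $1-\beta$ for small $c_1$. ∎

### A.7 Proof of Corollary 4.1

Take $\omega=\lceil n^{1/(2s+1)}\rceil$. For the lower bound, use (3) with $\varepsilon=c_1\omega^{-s}$. Then $K\varepsilon^2\le Kc_1^2$ and $n\varepsilon^2K\kappa_{\mathrm{Unif}}(\omega)\le4Kc_1^2$. By the last assertion of Theorem 3.1, every witness has power below $1-\beta$ once $c_1$ is small enough, depending on $K$.

For the upper bound, let $\delta=q-p$ and replace $\widehat\varphi$ by $\varphi_\delta$ in (6). If $\|\delta\|_2\ge4R\omega^{-s}$, Step 2 of Appendix A.5 gives $\tau=\int G\delta\ge\frac12\|\delta\|_2^2$. Inequality (18) gives $\mathbb ES^2\le C\omega\|\delta\|_2^2$. By (20), the acceptance probability is at most $C\omega/(n\|\delta\|_2^2)$. This is at most $\beta$ when $\|\delta\|_2\ge C_1n^{-s/(2s+1)}$ with $C_1$ large.

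Finally, the scalar score $\delta(Y)-\delta(X)$ has mean $\|\delta\|_2^2$ and second moment at most $4R\|\delta\|_2^2$. Inequality (20) holds for any i.i.d. scores with positive mean, and gives the rate $n^{-1/2}$. ∎
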